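# Minimax estimation of the Log-Hilbert-Schmidt and affine-invariant distances between RKHS covariance operators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the Log-Hilbert-Schmidt distance between two $\gamma$-regularized covariance operators on a Reproducing Kernel Hilbert Space (RKHS) can be estimated from $m$ independent observations of each distribution. The upper bounds hold for every kernel bounded by 1. The lower bounds hold for kernels with arbitrarily many nearly orthonormal features, such as the Gaussian kernel on $\mathbb R^p$. For these kernels, small $\gamma$ and $\varepsilon\le c/\sqrt\gamma$, the worst-case sample size for additive error $\varepsilon$ is of order
$$\frac{\log^2(1/(\varepsilon\sqrt\gamma))}{\gamma\log(1/\gamma)}+\frac1{\gamma^{3/2}\varepsilon^2}.$$
For $m\ge16\gamma^{-1}\log(1/\gamma)$, the optimal worst-case error is of order $\gamma^{-3/4}m^{-1/2}$, while that of the usual Gram matrix formula is of order $\gamma^{-1}m^{-1/2}$. For smaller samples with $m\gg1/(\gamma\log(1/\gamma))$, we find the exact exponent of the risk as $\gamma\to0$. It has a phase transition at $m=\log(1/\gamma)/(64\gamma)$. The affine-invariant distance has the same exponent, and the same large-sample rate up to a factor $\sqrt{\log m}$.

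## 1 Introduction and motivation

Covariance operators on an RKHS are used to represent images and other collections of observations. After a multiple $\gamma I$ of the identity is added, they can be compared by the affine-invariant distance of Larotonda [9] or by the Log-Hilbert-Schmidt (Log-HS) distance of Minh, San Biagio and Murino [12]. The latter extends the Log-Euclidean metric [1] to infinite dimensions.

The Gram matrix formulas of [12] give the distance between two *empirical* operators. The quantity that describes the underlying distributions is the distance between their *population* operators. The two can be far apart, because the logarithm gives weight to eigenvalues as small as $\gamma$, and $\gamma$ is typically tiny: the texture experiment in [12] uses $\gamma=10^{-8}$ and $m=1024$. This raises two questions. How many observations does a given $\gamma$ require? Is the empirical distance the best way to use them?

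**Our contributions:** We answer both questions in the minimax sense, for distributions whose covariance operator satisfies $\log\det(I+C/\gamma)\le d$, where $d\le1/\gamma$ is large. The choice $d=1/\gamma$ includes all distributions. The upper bounds need only a bounded kernel, and the lower bounds need nearly orthonormal features.

*First*, for $m\gamma\ge16\log d$, the minimax error for the Log-HS distance is of order $d^{1/4}/\sqrt{m\gamma}$. The empirical distance is worse by a factor of order at least $d^{1/4}$.

*Second*, for $1/\log d\ll m\gamma\lesssim\log d$, with $d\to\infty$ and $\log(1/\gamma)=d^{o(1)}$, the minimax error is
$$\sqrt d\,\exp\Big(-(1+o(1))\min\Big\{2\sqrt{m\gamma\log d},\ \tfrac14\log d\Big\}\Big).$$
Thus error $o(\sqrt d)$ is attainable even when $m\gamma\to0$, so that a typical event of probability $\gamma$ is never observed.

*Third*, the last formula also holds for the affine-invariant distance, and the large-sample rate holds for it up to a factor $\sqrt{\log m}$.

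Our estimators never take the logarithm of an empirical operator. They combine ordered products of rank-one perturbations of the identity, with complex step sizes, which estimate operator exponentials without bias.

**Related work:** The closest work is by Minh [11], who proved dimension-independent consistency of the empirical versions of both distances. For the Log-HS distance, his Lipschitz estimate gives error $O(1/(\gamma\sqrt m))$. We show that this is sharp for the empirical distance but is not the minimax rate. Bias corrections for covariance functionals have been developed in Gaussian and random matrix models [5, 6, 7], and for kernel density-ratio estimates [2]. We know of no earlier minimax result for the present problem.

For orthonormal features, the problem is close to estimating properties of discrete distributions. The saving of a logarithmic factor in that setting goes back to Valiant and Valiant [17]; see also [13]. The first term of our sample complexity has the form found by Wu and Yang [18] for support size, and the second has the form found in uniformity and closeness testing [14, 4]. Polyanskiy and Wu [15] use complex analysis to locate phase transitions in related problems. The estimators in these works are functions of symbol counts, which are unavailable for two non-commuting operators with unknown eigenvectors.

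We also use several known devices. Our operator products are relaxed Kaczmarz iterations (cf. [16]), and their traces are generating functions for the increasing-cycle statistics of Kong and Valiant [8]. The lower bounds use Paninski's perturbations [14] and the two-prior method as in [18, 15]. The choice of truncation level follows the idea of Lepski [10].

**Organization:** Section 2 formulates the problem. Section 3 presents the two tools behind the estimators, and Section 4 states the minimax theorems. All proofs are in the Supplementary Material, which follows the references.

## 2 Background

**Covariance operators:** Let $K$ be a measurable positive definite kernel on $\mathcal X$ with $K(x,x)\le1$, separable RKHS $\mathcal H$ and feature map $\Phi$. A distribution $P$ has mean $\mu_P=\mathbb E_P\Phi(x)$ and covariance operator
$$C_P=\mathbb E_P[\Phi(x)\otimes\Phi(x)]-\mu_P\otimes\mu_P,\qquad \operatorname{tr}C_P\le1 .$$

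**The two distances:** Write $h(r)=\log(1+r)$. For positive trace class operators $A,B$, set
$$D_{\log}=\|h(A)-h(B)\|_{\rm HS},\qquad D_{\rm ai}=\|\log U\|_{\rm HS},\quad U=(I+A)^{-1/2}(I+B)(I+A)^{-1/2}.\tag{1}$$
With $A=C_P/\gamma$ and $B=C_Q/\gamma$, these are the Log-HS and affine-invariant distances between $C_P+\gamma I$ and $C_Q+\gamma I$. Both are metrics [12, 9].

**Minimax risk:** For $d\le1/\gamma$, let
$$\mathcal P(\gamma,d)=\{P:\ \log\det(I+C_P/\gamma)\le d\}.$$
The parameter $d$ is an effective dimension. Since $h(r)\le r$, the class $\mathcal P(\gamma,1/\gamma)$ contains every distribution.

We observe independent i.i.d. samples of size $m$ from $P$ and $Q$. The risk $R_{\log}(m,\gamma,d)$ is the infimum of those $\varepsilon$ for which some estimator, possibly randomized, satisfies
$$\Pr\big(|\widehat D-D_{\log}|\le\varepsilon\big)\ge2/3\qquad\text{for all }P,Q\in\mathcal P(\gamma,d).$$
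The risk $R_{\rm ai}$ is defined in the same way. Both are nonincreasing in $m$.

**Nearly orthonormal features:** The lower bounds use the following condition.

**(O)** For all $n\in\mathbb N$ and $\eta>0$, there are $n$ points whose Gram matrix is entrywise within $\eta$ of $I_n$.

The Gaussian and Laplacian kernels on $\mathbb R^p$ satisfy (O) for every $p\ge1$ and every bandwidth.

Throughout, $c,C$ are positive absolute constants that may change between occurrences, and $d$ exceeds a sufficiently large absolute constant.

## 3 Unbiased estimation of functions of covariance operators

### 3.1 Operator exponentials

Consider two independent Poisson processes of rate $k$ on a time interval of length $a$. Each point carries an independent mark $\xi$ in the unit ball of $\mathcal H$. Let $A=k\,\mathbb E[\xi\otimes\xi]$ for the first process, define $B$ likewise for the second, and put $M_t=(1-t)A+tB$ for $t\in[0,1]$. We work in the complexification of $\mathcal H$.

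**Definition 1.** *Let $z\in\mathbb C\setminus\{0\}$ with $|1-z|\le1$. List the marks of both processes in time order as $\xi_1,\dots,\xi_N$. Put $z_i=(1-t)z$ for points of the first process and $z_i=tz$ for points of the second. Define*
$$\Pi^t(z)=(I-z_N\,\xi_N\otimes\xi_N)\cdots(I-z_1\,\xi_1\otimes\xi_1).$$

The next theorem shows that the covariance of this product is bounded independently of the dimension and of the number of factors.

**Theorem 1.** *Let $\Pi=\Pi^t(z)$, $\kappa=|z|^2/(2\operatorname{Re}z)\le1$ and $d_z=\operatorname{tr}(I-e^{-2a(\operatorname{Re}z)M_t})$.*

*(a) $\mathbb E\Pi=e^{-azM_t}$.*

*(b) For every Hilbert-Schmidt operator $Z$,*
$$\mathbb E|\langle Z,\Pi-\mathbb E\Pi\rangle_{\rm HS}|^2\le\kappa\|Z\|_{\rm HS}^2,\qquad \mathbb E\|\Pi-\mathbb E\Pi\|_{\rm HS}^2\le\kappa d_z,\qquad \operatorname{Var}\operatorname{tr}(I-\Pi)\le\kappa d_z .$$

*(c) The variance of $\operatorname{tr}(I-\Pi)-\sum_iz_i\,\xi_i^Te^{-azM_t}\xi_i$ is at most $\kappa^2d_z$.*

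**Gram matrix formula:** Let $\Xi=[\xi_1,\dots,\xi_N]$ and $\mathsf Z=\operatorname{diag}(z_i)$, and let $\mathsf L$ be the strictly lower triangular part of $\Xi^T\Xi$. Expanding the product gives
$$I-\Pi^t(z)=\Xi\,(I_N+\mathsf Z\mathsf L)^{-1}\mathsf Z\,\Xi^T .$$
All traces and inner products used by our estimators can therefore be computed from kernel evaluations by solving triangular systems.

### 3.2 The logarithm

We use two representations of the logarithm:
$$h(r)=\int_0^\infty(1-e^{-ur})\,e^{-u}\frac{du}u=2\int_0^\infty(1-\cos\omega\sqrt r)\,e^{-\omega}\frac{d\omega}\omega.\tag{2}$$
Real step sizes estimate the first integrand for $u\le2a$, which suffices when $a$ is large. For small $a$ we use the second representation.

Fix a smooth nonincreasing function $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $\chi_0=\chi$ and $\chi_l(\omega)=\chi(\omega-l)-\chi(\omega-l+1)$ for $l\ge1$. Then $h=\sum_{l\ge0}f_l$, where
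$$f_l(r)=2\int_0^\infty(1-\cos\omega\sqrt r)\,\chi_l(\omega)e^{-\omega}\frac{d\omega}\omega .$$
These functions decay exponentially in $l$, and each is a superposition of the exponentials in Theorem 1.

**Theorem 2.** *(a) For $l\ge1$, $r\ge0$ and $j=1,2$,*
$$|f_l^{(j)}(r)|\le\beta_l(1+r)^{-j-1},\qquad\beta_l=C(l+1)^4e^{-l}.$$

*(b) Let $z(v)=2/(1+iv)$, so that $|1-z(v)|=1$ for real $v$. For every $l\ge0$ and $a>0$ there is an explicit function $\rho_{l,a}$ such that, for all $r\ge0$,*
$$f_l(r)=\int_{\mathbb R}(1-e^{-az(v)r})\rho_{l,a}(v)\,dv,\qquad|\rho_{l,a}(v)|\le\frac{C}{\sqrt{1+v^2}}\exp\Big(-l+\frac{(l+2)^2}{8a}\Big).$$

## 4 Minimax risk for distances between regularized covariance operators

### 4.1 Large samples

**Theorem 3.** *If $m\gamma\ge16\log d$, then*
$$R_{\log}\le C\frac{d^{1/4}}{\sqrt{m\gamma}},\qquad R_{\rm ai}\le C\frac{d^{1/4}\sqrt{\log m}}{\sqrt{m\gamma}} .$$
*If (O) holds and $m\gamma\ge1$, then both risks are at least $c\,d^{1/4}/\sqrt{m\gamma}$.*

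The estimators in Theorem 3 do not depend on $d$. The empirical distances do not attain its rate.

**Theorem 4.** *Assume (O) and $m\gamma\ge C$. There is $P=Q\in\mathcal P(\gamma,d)$ for which, with probability at least $4/5$, both distances between the regularized empirical covariance operators are at least $c\sqrt{d/(m\gamma)}$.*

### 4.2 Small samples

**Theorem 5.** *Let $T=2\sqrt{m\gamma\log d}$, and let $R$ be either $R_{\log}$ or $R_{\rm ai}$. Suppose that*
$$d\to\infty,\qquad\log(1/\gamma)=d^{o(1)},\qquad T\to\infty,\qquad T=O(\log d).$$
*If (O) holds, then*
$$R=\sqrt d\,\exp\Big(-(1+o(1))\min\big\{T,\ \tfrac14\log d\big\}\Big).$$
*The upper bound does not need (O). If (O) holds and $T$ stays bounded as $d\to\infty$, then $\liminf R/\sqrt d>0$.*

The two expressions in the minimum coincide at $m\gamma=(\log d)/64$.

### 4.3 Sample complexity over all distributions

Let $m^*(\gamma,\varepsilon)$ be the least $m$ with $R_{\log}(m,\gamma,1/\gamma)\le\varepsilon$.

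**Corollary 1.** *Assume (O), and put $\delta=\varepsilon\sqrt\gamma$. For $0<\gamma,\delta\le c$, up to absolute constant factors,*
$$m^*(\gamma,\varepsilon)\asymp\frac{\log^2(1/\delta)}{\gamma\log(1/\gamma)}+\frac1{\gamma^{3/2}\varepsilon^2}.\tag{3}$$
*If $\gamma,\delta\to0$ and $\delta\ge\gamma^\alpha$ for a fixed $\alpha<1/4$, then*
$$m^*(\gamma,\varepsilon)=\Big(\frac14+o(1)\Big)\frac{\log^2(1/\delta)}{\gamma\log(1/\gamma)}.\tag{4}$$
*Formula (4) also holds for the affine-invariant distance.*

**Remark 1.** These are worst-case statements about population distances, and they do not conflict with the classification results of [12]. Condition (O) fails for a Gaussian kernel of fixed bandwidth on a fixed compact set. In that setting we claim only the upper bounds.

## Conclusion and future work

Under (O), we have determined the worst-case sample complexity of the Log-HS distance, and its leading constant in the range of (4). The empirical distance is polynomially suboptimal. We have not determined whether the factor $\sqrt{\log m}$ for the affine-invariant distance can be removed. Sharp rates on fixed compact domains and a numerical study of the estimators are also left for future work.

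# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Theorem 1

The disc $|1-z|\le1$ is convex and contains 0, so it contains each $z_i\|\xi_i\|^2$. Hence every factor in Definition 1 is a contraction.

Let $\Pi_s$ be the product up to time $s\in[0,a]$, and put $E_s=e^{-(a-s)zM_t}$. The process $E_s\Pi_s$ starts at $e^{-azM_t}$ and ends at $\Pi$. Between points its derivative is $zE_sM_t\Pi_s$. At a point with mark $\xi$ and step $z_i$ it jumps by
$$-z_iE_s\xi\,\xi^T\Pi_{s-}.\tag{5}$$
The compensator of these jumps is $-zE_sM_t\Pi_s\,ds$. Thus $\Pi-e^{-azM_t}$ is the compensated Poisson integral of the bounded predictable integrand (5). This proves (a).

The inner product of (5) with $Z$ has modulus at most $|z_i|\|Z^*E_s\xi\|$. Its Hilbert-Schmidt norm and the modulus of its trace are at most $|z_i|\|E_s\xi\|$. Moreover,
$$\int_0^a|z|^2E_s\big[(1-t)^2A+t^2B\big]E_s^*\,ds\ \le\ |z|^2\int_0^aE_sM_tE_s^*\,ds=\kappa\big(I-e^{-2a(\operatorname{Re}z)M_t}\big).\tag{6}$$
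The isometry for compensated Poisson integrals gives all three bounds in (b).

After centering, the variable in (c) is the compensated integral of $z_i\,\xi^T(\Pi_{s-}-e^{-szM_t})E_s\xi$. For fixed $s$ and $\xi$, apply (b) at time $s$ with a rank-one $Z$. It bounds the mean square of this integrand by $\kappa|z_i|^2\|E_s\xi\|^2$. Now (6) gives (c). ∎

### A.2 Proof of Theorem 2

(a) For $l\ge1$, the function $\chi_l(\omega)e^{-\omega}/\omega$ is smooth and supported in $[l,l+2]$. Its derivatives of orders $0,\dots,4$ are $O(e^{-l})$. For $r\le1$, the claim follows from $|\partial_r^j\cos\omega\sqrt r|\le C\omega^{2j}$. For $y=\sqrt r\ge1$, four integrations by parts in $\omega$ give
$$|\partial_y^jf_l(y^2)|\le C(l+1)^2e^{-l}y^{-4},\qquad j=1,2.$$
The claim then follows from $\partial_r=(2y)^{-1}\partial_y$.

(b) Termwise integration for real $\zeta>0$, followed by analytic continuation, gives
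$$\int_0^\infty e^{-\zeta u}\,\frac{1-\cos2\sqrt{ru}}{\sqrt{\pi u}}\,du=\zeta^{-1/2}(1-e^{-r/\zeta}),\qquad\operatorname{Re}\zeta>0.$$
The right side has modulus at most $r|\zeta|^{-3/2}$, so Laplace inversion converges absolutely. Invert along $\zeta=(1+iv)/(2a)$, where $1/\zeta=az(v)$, and set $u=\omega^2/4$:
$$\frac{2(1-\cos\omega\sqrt r)}\omega=\frac1{4a\sqrt\pi}\int_{\mathbb R}e^{\zeta\omega^2/4}\zeta^{-1/2}(1-e^{-az(v)r})\,dv .$$
By Fubini's theorem, the representation holds with
$$\rho_{l,a}(v)=\frac{\zeta^{-1/2}}{4a\sqrt\pi}\int_0^\infty\chi_l(\omega)e^{-\omega}e^{\zeta\omega^2/4}\,d\omega .$$

Let $F(\omega)=\int_0^\omega e^{\zeta y^2/4}dy$. Split this integral at $y=|\zeta|^{-1/2}$, and integrate the second part by parts using $e^{\zeta y^2/4}=\frac2{\zeta y}\partial_ye^{\zeta y^2/4}$. This yields
$$|F(\omega)|\le5|\zeta|^{-1/2}e^{\omega^2/(8a)}.$$
The integral in $\rho_{l,a}$ equals $-\int_l^{l+2}(\chi_le^{-\omega})'F\,d\omega$. Since $2a|\zeta|=\sqrt{1+v^2}$, the bound follows. ∎

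## B Proofs of the upper bounds

### B.1 Preliminaries

We generate the Poisson times ourselves and form the marks from the observations. In both applications the data run out with negligible probability, so it suffices to analyze the Poisson model. In both, each process has at most $m$ points in expectation, and
$$\operatorname{tr}A,\operatorname{tr}B\le1/\gamma,\qquad\operatorname{tr}h(A),\operatorname{tr}h(B)\le2d,\qquad\log(1/\gamma)\le C\log m .$$
The triangle inequality through $I$ and the bound $h(r)^2\le r$ show that either distance $D$ satisfies
$$D^2\le\min\{4/\gamma,\ Cd\log m\}.\tag{7}$$

**Effective dimension:** Let $q(r)=r/(1+r)\le h(r)$. For positive trace class $X,Y$ we have $\operatorname{tr}X(I+X+Y)^{-1}\le\operatorname{tr}q(X)$, and therefore
$$\operatorname{tr}q(X+Y)\le\operatorname{tr}q(X)+\operatorname{tr}q(Y).\tag{8}$$
Thus $\operatorname{tr}q(M_t)\le4d$. Since $1-e^{-ur}\le(1+u)q(r)$, it follows that $d_z\le C(1+a|z|)d$.

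**Lipschitz functions:** If $g$ is Lipschitz and $X,Y$ are self-adjoint Hilbert-Schmidt operators, then
$$\|g(X)-g(Y)\|_{\rm HS}\le\operatorname{Lip}(g)\|X-Y\|_{\rm HS}.\tag{9}$$
This follows by comparing matrix entries between an eigenbasis of $X$ and an eigenbasis of $Y$.

**Inner products:** For a random Hilbert-Schmidt operator $Y$, define the seminorm $\mathcal N$ by
$$\mathcal N(Y)^2=\max\Big\{\sup_{\|Z\|_{\rm HS}\le1}\operatorname{Var}\langle Z,Y\rangle,\ \ d^{-1}\mathbb E\|Y-\mathbb EY\|_{\rm HS}^2\Big\}.$$
Let $Y,Y'$ be independent, with means $\Delta,\Delta'$. Expand around the means, and condition on $Y'$ in the quadratic term. This gives
$$\|\langle Y,Y'\rangle-\langle\Delta,\Delta'\rangle\|_{L^2}\le\|\Delta\|_{\rm HS}\mathcal N(Y')+\|\Delta'\|_{\rm HS}\mathcal N(Y)+\sqrt d\,\mathcal N(Y)\mathcal N(Y').\tag{10}$$

**Jensen gaps:** For a $C^1$ function $f$ with $f(0)=0$, set
$$J_t[f]=\operatorname{tr}f(M_t)-(1-t)\operatorname{tr}f(A)-t\operatorname{tr}f(B),\qquad d\varrho(t)=\frac{2\,dt}{t(1-t)} .$$
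If $f$ is concave, then $J_t[f]\ge0$, by Jensen's inequality in an eigenbasis of $M_t$.

Let $e^{v_i}$ be the eigenvalues of $U$. Then $J_t[h]=\sum_ig_t(v_i)$, where $g_t(v)=\log(1-t+te^v)-tv$. We have $g_t(0)=g_t'(0)=0$ and
$$g_t''(v)=\frac{t(1-t)e^v}{(1-t+te^v)^2}\le t(1-t)e^{|v|},\qquad\int_0^1g_t''(v)\,d\varrho(t)=2 .$$
Consequently,
$$D_{\rm ai}^2=\int_0^1J_t[h]\,d\varrho(t).\tag{11}$$
Put $t_0=(m+1/\gamma)^{-3}$ and $\mathcal T=[t_0,1-t_0]$, so that $\varrho(\mathcal T)\le C\log m$. Since $e^{|v_i|}\le1+1/\gamma$, restricting (11) to $\mathcal T$ loses at most $2t_0(1+1/\gamma)D_{\rm ai}^2\le16/m$.

### B.2 Upper bounds in Theorem 3

Form marks $\xi=(\Phi(x)-\Phi(x'))/2$ from disjoint pairs of observations, and take $k=2/\gamma$. Then $A=C_P/\gamma$ and $B=C_Q/\gamma$. Let $a=m\gamma/16\ge\log d$. Two intervals of length $a$ use $m/4$ pairs from each sample on average, so the data run out with probability $O(1/m)$.

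Let $h_a$ be the first integral in (2) restricted to $u\le a$. Then $0\le h-h_a\le2e^{-a}q$. We also use the following elementary implication, valid for $D,\alpha,\beta\ge0$:
$$|S-D^2|\le\alpha D+\beta\quad\Longrightarrow\quad|\sqrt{S_+}-D|\le\alpha+\sqrt\beta.\tag{12}$$

**Log-HS distance:** Let
$$Y=\int_0^a\big[\Pi^1(u/a)-\Pi^0(u/a)\big]e^{-u}\frac{du}u,$$
and let $Y'$ be its independent copy from the second interval. Their mean is $\Delta=h_a(A)-h_a(B)$, and
$$\big|\|\Delta\|_{\rm HS}-D_{\log}\big|\le Ce^{-a}\sqrt d\le C/\sqrt a.$$
Here $\kappa=u/(2a)$, so Theorem 1(b) gives
$$\mathcal N(Y)\le C\int_0^a\sqrt{u(1+u)/a}\;e^{-u}\frac{du}u\le\frac C{\sqrt a}.$$
By (10), Chebyshev's inequality and (12), the estimator $\sqrt{\langle Y,Y'\rangle_+}$ has error at most $Cd^{1/4}/\sqrt a$ with probability at least $0.9$.

**Affine-invariant distance:** Let
$$F_t=\int_0^a\operatorname{tr}\big(I-\Pi^t(u/a)\big)e^{-u}\frac{du}u,\qquad\widehat S=\int_{\mathcal T}\big[F_t-(1-t)F_0-tF_1\big]\,d\varrho(t).$$
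The bias of $\widehat S$ for $D_{\rm ai}^2$ is at most
$$Ce^{-a}d\log m+16/m\le C\sqrt d\,(\log m)/a.$$

Split each trace into the sum over points in Theorem 1(c) and a remainder. The remainder has standard deviation at most $C(u/a)\sqrt{(1+u)d}$. After integration, the remainders contribute at most $C\sqrt d\,(\log m)/a$.

The sums over the first process combine into $a^{-1}\sum_i\xi_i^T\Gamma\xi_i$, where
$$\Gamma=\int_{\mathcal T}(1-t)\big[h_a'(M_t)-h_a'(A)\big]\,d\varrho(t),\qquad h_a'(r)=\frac{1-e^{-a(1+r)}}{1+r}.$$
The variance of this sum is $(k/a)\,\mathbb E(\xi^T\Gamma\xi)^2\le\|\Gamma A^{1/2}\|_{\rm HS}^2/a$.

Since $(1-t)A\le M_t$, replacing $h_a'$ by $h'$ changes $\Gamma A^{1/2}$ by at most $Ce^{-a}\sqrt d\log m$ in Hilbert-Schmidt norm. After this replacement, $\Gamma$ becomes $(I+A)^{-1/2}\psi(U)(I+A)^{-1/2}$, with
$$\psi(\lambda)=2\int_{\mathcal T}\frac{1-\lambda}{1-t+t\lambda}\,dt,\qquad|\psi(\lambda)|\le2|\log\lambda| .$$
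Hence $\|\Gamma A^{1/2}\|_{\rm HS}\le2D_{\rm ai}+Ce^{-a}\sqrt d\log m$. The second process is treated symmetrically. Altogether,
$$\|\widehat S-D_{\rm ai}^2\|_{L^2}\le CD_{\rm ai}/\sqrt a+C\sqrt d\,(\log m)/a .$$
Chebyshev's inequality and (12) finish the proof. ∎

### B.3 Upper bound in Theorem 5

Write $\Lambda=\log d$. The hypotheses imply $\Lambda\le\log(1/\gamma)\le C\log m=d^{o(1)}$.

Pairing observations would change the constant in the exponent, so we now take $\xi=\Phi(x)$ and $k=1/\gamma$. Thus $A=(C_P+\mu_P\otimes\mu_P)/\gamma$, and similarly for $B$. The rank-one term increases the log-determinant by
$$\log\big(1+\langle\mu_P,(C_P+\gamma I)^{-1}\mu_P\rangle\big)\le\log(1+1/\gamma)=d^{o(1)}.$$
This increase equals the affine-invariant distance between $I+C_P/\gamma$ and $I+A$. It also bounds their Log-HS distance, because $h(A)-h(C_P/\gamma)$ is positive and has this trace. It therefore suffices to estimate the distance $D$ given by (1) for the present $A,B$.

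Set $a=\min\{(1-m^{-1/3})m\gamma,\ \Lambda/64\}$. The data suffice with probability $1-o(1)$. Within this proof, redefine $T=2\sqrt{a\Lambda}\le\Lambda/4$. We must achieve error $\sqrt d\,e^{-(1-o(1))T}$.

**Step 1: a family of estimators.** For integers $0\le L\le T$, put
$$b_L=C(L+1)^9e^{-L},\qquad W_L=\max_{0\le n\le L}\exp\Big(-n+\frac{(n+4)^2}{8a}\Big),\qquad\eta=(\log m)^C=d^{o(1)} .$$
We construct statistics $\widehat S_L$ such that, with probability at least $0.9$,
$$|\widehat S_L-D^2|\le b_LD\min(D,\sqrt d)+\eta\sqrt d\,W_L\qquad\text{for all }0\le L\le T.\tag{13}$$
By Chebyshev's inequality and a union bound, it is enough to bound each bias by the right side and each standard deviation by $(\log m)^C\sqrt d\,W_L$.

On a subinterval of length $a'$, Theorems 1(a) and 2(b) show that
$$Y_l^t=\operatorname{Re}\int_{\mathbb R}\big(I-\Pi^t(z(v))\big)\rho_{l,a'}(v)\,dv$$
is unbiased for $f_l(M_t)$. The trace norm of $I-\Pi^t(z)$ is at most $|z|$ times the number of points. Together with Theorem 1(b), this bounds both $\mathcal N(I-\Pi^t(z))$ and $d^{-1/2}\operatorname{sd}(\operatorname{tr}(I-\Pi^t(z)))$ by $C\min\{\sqrt{1+a},\,m|z|\}$. Integrating gives
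$$\mathcal N(Y_l^t)+d^{-1/2}\operatorname{sd}(\operatorname{tr}Y_l^t)\le(\log m)^C\exp\Big(-l+\frac{(l+2)^2}{8a'}\Big).\tag{14}$$

*Log-HS distance.* Let $\Delta_l=f_l(A)-f_l(B)$. For $l\ge1$, Theorem 2(a) shows that $f_l\circ h^{-1}$ is $\beta_l$-Lipschitz and that $|f_l|\le\beta_lq$. By (9), and since $\sum_l\Delta_l=h(A)-h(B)$,
$$\|\Delta_l\|_{\rm HS}\le C\beta_l\min(D,\sqrt d)\quad(l\ge1),\qquad\|\Delta_0\|_{\rm HS}\le CD .$$
Hence $\sum_{l+l'\le L}\langle\Delta_l,\Delta_{l'}\rangle$ is within $b_LD\min(D,\sqrt d)$ of $D^2$.

For each pair with $n=l+l'\le L$, divide $[0,a]$ into two intervals of lengths
$$a\,\frac{l+2}{n+4}\qquad\text{and}\qquad a\,\frac{l'+2}{n+4}.$$
Compute $Y_l^0-Y_l^1$ on the first and $Y_{l'}^0-Y_{l'}^1$ on the second, and take their inner product. Let $\widehat S_L$ be the sum of these inner products.

With this unequal division, the two exponents in (14) add up to exactly $-n+(n+4)^2/(8a)$. By (10) and (7), each summand has standard deviation at most $(\log m)^C\sqrt d\,W_L$. There are $O(\Lambda^2)$ summands, so the triangle inequality in $L^2$ gives (13).

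*Affine-invariant distance.* Use the whole interval, and put
$$\widehat S_L=\sum_{l\le L}\int_{\mathcal T}\operatorname{tr}\big[Y_l^t-(1-t)Y_l^0-tY_l^1\big]\,d\varrho(t).$$
The bound on the standard deviation follows from (14).

For the bias, Theorem 2(a) shows that $\beta_lq\pm f_l$ is concave for $l\ge1$. So is $2h-q$. Therefore
$$|J_t[f_l]|\le\beta_lJ_t[q]\le2\beta_lJ_t[h].$$
By (8), $J_t[q]\le t\operatorname{tr}q(A)+\operatorname{tr}q(tB)$. Also, $\int_0^1\operatorname{tr}q(tB)\,dt/t=\operatorname{tr}h(B)$. Using these facts for $t\le1/2$, and their symmetric versions for $t\ge1/2$, gives $\int_0^1J_t[q]\,d\varrho\le Cd$. With (11), we obtain
$$\int_0^1|J_t[f_l]|\,d\varrho\le C\beta_l\min(D^2,d).$$
The bias is thus at most $b_L\min(D^2,d)+16/m$, which proves (13).

**Step 2: combining the estimators.** Let $\widehat D$ be the least nonnegative number that satisfies all inequalities (13) in place of $D$, or 0 if there is none. Work on the event (13), and put $D_+=\max(D,\widehat D)$. We may assume $D_+>0$. Write $\min(D_+,\sqrt d)=\sqrt d\,e^{-v}$, with $v\ge0$. Since $|D-\widehat D|\le|D^2-\widehat D^2|/D_+$, we have, for every $L\le T$,
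$$|D-\widehat D|\le2\sqrt d\,\big(b_Le^{-v}+\eta W_Le^{v-\Lambda/2}\big).\tag{15}$$

Fix $\theta\in(0,1)$ and put $\theta'=(1+\theta)/2$. If $v\ge\theta T$, then $|D-\widehat D|\le D_+\le\sqrt d\,e^{-\theta T}$.

Otherwise take $L=\lfloor\theta T-v\rfloor$. Then $b_Le^{-v}\le CT^9e^{-\theta T}$, and $L+4\le\theta'T-v$ for large $T$. Using $1/(8a)=\Lambda/(2T^2)$ and $T\le\Lambda/4$,
$$\frac{(L+4)^2}{8a}\le\frac\Lambda2\Big(\theta'-\frac vT\Big)\le\frac{\theta'\Lambda}2-2v .$$
The exponent defining $W_L$ is convex in $n$, so its maximum occurs at $n=0$ or $n=L$. It follows that
$$\log W_L+v-\frac\Lambda2+\theta T\le\max\Big\{\frac{8\Lambda}{T^2}-\frac{(1-\theta)\Lambda}2,\ \ 1-\frac{(1-\theta')\Lambda}2\Big\}.$$
The right side is eventually below a fixed negative multiple of $\Lambda$, whereas $\log\eta=o(\Lambda)$. Hence (15) is at most $CT^9\sqrt d\,e^{-\theta T}$. Since $\theta<1$ is arbitrary, the upper bound follows. ∎

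## C Proofs of the lower bounds

Take points labelled $0,\dots,n$ with Gram matrix $G$. In suitable orthonormal coordinates, a probability vector $p$ on these points has covariance $G^{1/2}(\operatorname{diag}p-pp^T)G^{1/2}$. For fixed $n$ and $\gamma$, the distances and log-determinants converge uniformly in the probability vectors as $G\to I$.

By (O), it therefore suffices to treat $G=I$, provided our distributions have log-determinant at most $d/2$. In this case
$$C_P=\operatorname{diag}p-pp^T,\qquad\log\det(I+C_P/\gamma)\le\operatorname{tr}C_P/\gamma\le2(1-p_0)/\gamma.\tag{16}$$

### C.1 Lower bound in Theorem 3

Let $n=2\lfloor d/4\rfloor$. Let $Q$ put mass $\gamma/2$ on each of $1,\dots,n$, and the remaining mass on 0. Put $\tau^2=1/(m\gamma\sqrt n)\le1$. For $s\in\{\pm1\}^{n/2}$, obtain $P_s$ from $Q$ by changing the masses of $2i-1$ and $2i$ to $\gamma(1\pm s_i\tau)/2$. These distributions are admissible by (16).

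Consider the vectors that have coordinate sum zero and are supported on the points of increased mass. They form a space of dimension $n/2-1$, on which $C_{P_s}/\gamma$ acts as $(1+\tau)/2$ and $C_Q/\gamma$ acts as $1/2$. Both distances between $P_s$ and $Q$ are therefore at least
$$\sqrt{n/2-1}\,\log(1+\tau/3)\ge c\,d^{1/4}/\sqrt{m\gamma}.$$

For independent uniform $s,s'$,
$$1+\chi^2\big(\mathbb E_sP_s^{\otimes m}\,\big\|\,Q^{\otimes m}\big)=\mathbb E\Big(1+\gamma\tau^2\sum_is_is_i'\Big)^m\le e^{n(m\gamma\tau^2)^2/4}=e^{1/4}.$$
The total variation distance is thus at most $\frac12\sqrt{e^{1/4}-1}<1/3$. An estimator with error less than half the separation would distinguish $(Q,Q)$ from the mixture of the pairs $(P_s,Q)$, with both error probabilities at most $1/3$. This is impossible. ∎

### C.2 Proof of Theorem 4

Draw both samples from the distribution $Q$ of Section C.1. Let $N_i,N_i'$ be the counts and $\widehat C,\widehat C'$ the empirical covariance operators.

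The affine-invariant distance dominates the Log-HS distance [3, Theorem 6.1.4]. By (9), applied to $e^{-u}$ on $[0,\infty)$, the latter is at least
$$\|(I+\widehat C/\gamma)^{-1}-(I+\widehat C'/\gamma)^{-1}\|_{\rm HS}.$$
By (16), the matrix inside this norm differs by rank at most two from the diagonal matrix with entries
$$e_i=\Big(1+\frac{N_i}{m\gamma}\Big)^{-1}-\Big(1+\frac{N_i'}{m\gamma}\Big)^{-1}.$$

For $i\ge1$, the variables $N_i,N_i'$ are independent $\operatorname{Bin}(m,\gamma/2)$, whose atoms have mass at most $C/\sqrt{m\gamma}$. For large $m\gamma$, with probability at least $0.9$, both are at most $m\gamma$ and they differ by at least $c\sqrt{m\gamma}$. On that event $|e_i|\ge c/\sqrt{m\gamma}$.

By Markov's inequality, this holds for at least $n/2$ indices with probability at least $4/5$. The Eckart–Young theorem then bounds the squared norm below by $c(n/2-2)/(m\gamma)$. ∎

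### C.3 Lower bounds in Theorem 5

Fix $\theta\in(0,1/2)$. Put $a=(1+\theta)m\gamma$, $\Lambda=\log d$ and $T_a=2\sqrt{a\Lambda}$. We prove that, for an absolute constant $T_0$ and all sufficiently large $d$,
$$R\ge c\sqrt d\,e^{-T_a}/T_a\qquad\text{whenever }T_0\le T_a\le\Lambda/3.\tag{17}$$
Letting $\theta\to0$ gives the required bound when $T\to\infty$ and $T\le\Lambda/4$. When $\Lambda/4<T=O(\Lambda)$, Theorem 3 gives $R\ge d^{1/4-o(1)}$. The assertion for bounded $T$ follows from (17) and monotonicity in $m$.

**Two priors:** Let $\Omega=T_a+6$, $b=T_a/(4a)=\Lambda/T_a\ge3$ and $\varphi(y)=(\sin y/y)^6$. Define a measure $\pi$ and a signed measure $\nu$ on $[0,\infty)$ by
$$\int g\,d\pi=\int_{\mathbb R}g(y^2)\varphi(y)\,dy+\int_{\mathbb R}\frac{g(y^2+b^2)}{(y^2+b^2)^3}\,dy,\qquad\int g\,d\nu=\int_{\mathbb R}g(y^2)\varphi(y)\cos(\Omega y)\,dy .$$
Then $|\nu|\le\pi$. The mass $Z$ of $\pi$ lies between two positive absolute constants, and $\int r^2d\pi\le C$.

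The Fourier transform of $\varphi$ is supported in $[-6,6]$, so $\int d\nu=\int r\,d\nu=0$. Hence $\pi_\pm=(\pi\pm\nu/2)/Z$ are probability measures with the same mean $\bar r\asymp1$ and bounded second moments.

**The Poisson mixtures are close:** Let $p_j(r)=e^{-ar}(ar)^j/j!$. In $\int p_j\,d\nu$, replace the cosine by $e^{i\Omega y}$ and shift the contour to $\mathbb R+ib$. On that line,
$$|p_j((y+ib)^2)|=e^{2ab^2}p_j(y^2+b^2),\qquad|\varphi(y+ib)|\le e^{6b}(y^2+b^2)^{-3}.$$
Thus, for every $j\ge0$,
$$\Big|\int p_j\,d\nu\Big|\le e^{2ab^2-T_ab}\int p_j\,d\pi=d^{-1/2}\int p_j\,d\pi .$$
The mixtures of $\operatorname{Poi}(ar)$ under $\pi_+$ and $\pi_-$ therefore have $\chi^2$-divergence at most $4/d$. For $n=\lfloor c_0d\rfloor$, with $c_0$ a small absolute constant, their $n$-fold products have total variation distance at most $1/10$.

**The target values are separated:** The function $\log^2(1+y^2)$ is analytic in the upper half-plane outside the cut $[i,i\infty)$. Its jump across the cut at $iv$ is $4\pi i\log(v^2-1)$. In this half-plane $|\varphi(y)e^{i\Omega y}|\le|y|^{-6}$, so we may deform the real line onto the cut:
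$$\int h^2\,d\nu=-4\pi\int_1^\infty\log(v^2-1)\Big(\frac{\sinh v}v\Big)^6e^{-\Omega v}\,dv .$$
The range $1<v<1.1$ contributes at least $4\pi(1-e^{-\Omega/10})e^{-\Omega}/\Omega$. The range $1.1\le v\le\sqrt2$ contributes a nonnegative amount, and the rest is $O(e^{-\sqrt2\,\Omega})$. If $T_0$ is large enough, then
$$\int h^2\,d\pi_+-\int h^2\,d\pi_-\ge c\,e^{-T_a}/T_a.\tag{18}$$

**From priors to distributions:** Draw $r_1,\dots,r_n$ independently from $\pi_\pm$. Define weights $w_i=\gamma r_i$ for $i\ge1$ and $w_0=1-\gamma n\bar r$. The last is positive for small $c_0$, because $\gamma d\le1$. The total weight is $V=1+O_p(n^{-1/2})$.

Let $P=w/V$, and let $Q$ be the point mass at 0. By (16), for small $c_0$, we have $\operatorname{tr}C_P/\gamma\le2\sum_ir_i/V\le d/2$ with probability $1-o(1)$. On this event $P$ is admissible.

Since $C_Q=0$, both distances satisfy $D^2=\operatorname{tr}h(C_P/\gamma)^2$. Deleting row and column 0 of $C_P/\gamma$ and adding a positive rank-one matrix produces $\operatorname{diag}(r_i/V)$. All eigenvalues involved lie in $[0,d]$, so by interlacing these operations change $\operatorname{tr}h^2$ by $O(\log^2d)$.

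For $V\in[1/2,2]$, we also have $|h(r/V)^2-h(r)^2|\le Cr|V-1|$. Finally, $h(r)^4\le r^2$, so Chebyshev's inequality gives
$$D^2=n\int h^2\,d\pi_\pm+O_p(\sqrt n).$$
Both centers are $O(n)$. By (18) and $T_a\le\Lambda/3$, their difference is of larger order than $\sqrt n$. With probability $1-o(1)$, the values of $D$ under the two priors therefore lie in two fixed intervals separated by $c\sqrt d\,e^{-T_a}/T_a$.

**Reduction to testing:** Given the weights, observe independent counts with laws $\operatorname{Poi}((1+\theta)mw_i)$. The count at 0 is independent of the $r_i$, and the others have means $ar_i$. The joint laws of the counts under the two priors are thus within $1/10$ in total variation.

Since $T_a\ge T_0$, we have $m\ge cd/\log d\to\infty$. The total count is then at least $m$ with probability $1-o(1)$. Given the weights and the total, a random ordering of the observed points is an i.i.d. sample from $P$.

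An estimator with error less than half the separation would now give a test whose error probabilities sum to at most $2/3+o(1)$. The total variation bound forces this sum to be at least $9/10$. This proves (17). ∎

### C.4 Proof of Corollary 1

Take $d=1/\gamma$. Under the hypotheses of (4), fix $\theta\in(0,1)$ with $(1+\theta)\alpha<1/4$. Choose $m$ so that $T=(1\pm\theta+o(1))\log(1/\delta)$. Theorem 5 gives $R=\sqrt d\,\delta^{1\pm\theta+o(1)}$ for either distance. Monotonicity in $m$ and $\theta\to0$ give (4).

Since (4) holds along every admissible sequence, it implies (3) uniformly for $d^{-1/8}\le\delta\le c$ and large $d$. In this range the second term of (3), which equals $\sqrt d/\delta^2$, is dominated by the first.

Now let $\delta<d^{-1/8}$. The previous case and monotonicity in $\varepsilon$ give $m^*\ge c\,d\log d$. Theorem 3 then gives
$$m^*\asymp d\log d+\sqrt d/\delta^2 .$$
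This agrees with (3). Indeed, the first term of (3) is of order $d\log d$ when $1/d\le\delta<d^{-1/8}$. When $\delta<1/d$, both it and $d\log d$ are $O(\sqrt d/\delta^2)$. ∎
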